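\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title[The cost of convexity in ARMA estimation]
{The exact cost of convex spectral penalties in subspace estimation of one dimensional ARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chr\'etien, Wei and Al-sarray proposed to estimate an ARMA model together with its order by regressing $t$ future values on $t$ past values with a nuclear norm penalty. We determine the best accuracy this approach can reach. We fix any causal, invertible Gaussian ARMA process other than white noise, observe it up to time $T$, and let $t\to\infty$ with $t\log t=o(T)$. Apart from a truncation bias, the least squared Frobenius error over all convex orthogonally invariant penalties, even chosen by an oracle, is asymptotic to an explicit constant times $t\log t/T$. The nuclear norm attains this constant at the level where it starts to select the right order. The rank penalty achieves $O(t/T)$. When the truncation bias is negligible, every vanishing nuclear norm penalty that selects the right order leaves an error of order at least $\sqrt{t\log t/T}$ in the autoregressive coefficients computed from the estimated states. If moreover $t=o(\sqrt T)$, the constrained form with a deterministic radius has squared error of order $t/\sqrt T$ at best.
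\end{abstract}

\maketitle

{\bf Keywords:} ARMA models, Subspace methods, Nuclear norm, Lower bounds, Random Hankel matrices.

\section{Introduction}

Consider a stationary solution of the recursion
\begin{equation}\label{arma}
x_n=\sum_{i=1}^{p}a_ix_{n-i}+\sum_{j=1}^{p}b_je_{n-j}+e_n ,
\end{equation}
where the $e_n$ are independent $\mathcal N(0,\sigma_e^2)$ variables. The order $p$ is the larger of the autoregressive and moving average degrees. From $x_0,\dots,x_T$, one would like to recover
\begin{enumerate}
\item the order $p$,
\item the dynamics, through the coefficients or through the linear predictor.
\end{enumerate}
Subspace methods treat both tasks by means of a $t\times t$ matrix $\cO\cK$ of rank $p$, which predicts $t$ future values from $t$ past values. For a known order and suitable horizons, they estimate the coefficients at the rate $T^{-1/2}$ \cite{BDS,Bauer}.

Chr\'etien, Wei and Al-sarray \cite{CWA} merged the two tasks into one convex program by penalizing the nuclear norm. For the constrained form of this program, with radius $\eta$, they state a bound $2\eta/\Lambda$ on the Frobenius error. Here $\Lambda$ is a restricted singular value of the data matrix, of order at most $\sqrt T$. The radius must be of order at least $\sqrt{tT}$ for $\cO\cK$ to be feasible. The bound is therefore at least of order $\sqrt t$, and it leaves open how accurate the method really is.

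General results do not settle this. With independent Gaussian noise and a well conditioned design, the nuclear norm and the rank penalty both give a squared error $O(pt/T)$ \cite{NW,BSW}. Here, however, the noise has a Hankel structure. Bach \cite{Bach} obtained rank consistency and a first order expansion, but in fixed dimension. More recent finite sample work gives upper bounds for the unpenalized subspace method \cite{TP}, and for Hankel-penalized or thresholded estimators of systems with observed inputs \cite{SOF,DM,ZJP}. We know of no earlier lower bound or sharp constant for the estimator of \cite{CWA}.

Our goal is to compute its optimal error at every fixed model, and to show that no other convex function of the singular values does better. Everything is governed by the level
\begin{equation}\label{tau}
\tau=\kappa f_+\sqrt{\frac{t\log t}{T}},\qquad
\kappa=\sup\big\{\|\varphi*\chi\|_2:\ \varphi,\chi\in L^2[0,1],\ \|\varphi\|_2=\|\chi\|_2=1\big\},
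\end{equation}
where $f_+$ is the maximum of the spectral density and $\kappa^2=0.68698\ldots$ \cite{GRR}. A penalty at a fixed fraction of $\tau$ retains polynomially many spurious states. A penalty above $\tau$ biases the true ones. As a result, convex relaxation costs an unbounded factor $\log t$ in this problem. The bias also tilts the estimated state space, and we prove that its effect on the autoregressive coefficients is nonzero for every model.

Several ideas come from earlier work. The conflict between removing noise and shrinking signal is Bellec's noise barrier and large signal bias \cite{Bellec}. Celentano and Montanari \cite{CM} proved lower bounds over whole classes of convex penalties for independent Gaussian designs. For the Lasso, the conflict between selection and root-$T$ estimation is in \cite{Zou}. Meckes \cite{Meckes} found the order $\sqrt{t\log t}$ of the norm of a random Toeplitz matrix, and Xiao and Wu \cite{XW} obtained such rates for sample autocovariances. The role of $\kappa$ was discovered by Sen and Vir\'ag \cite{SV}, and extended to nonsymmetric matrices by Onatski \cite{Onatski}. These last two papers assume independent entries. We follow their picture of localization in frequency, with a direct proof that applies to sample autocovariances and also counts the large singular values.

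\section{The subspace method}

\subsection{State space form and assumptions}
We write \eqref{arma} as
\[
s_{n+1}=As_n+Ke_n,\qquad x_n=Bs_n+e_n,\qquad n\in\mathbb Z,
\]
with $s_n\in\bR^p$, and put $\bar A=A-KB$. Thus $\det(I-zA)=1-\sum_ia_iz^i$, and the transfer function is $\sum_{j\ge0}\psi_jz^j=\det(I-z\bar A)/\det(I-zA)$. Two assumptions hold throughout.
\begin{itemize}
\item[(A1)] The process is Gaussian, stationary and does not depend on $T$. We have $p\ge1$, $(A,K)$ is controllable, $(B,A)$ is observable, and $A$ and $\bar A$ have spectral radius less than one.
\item[(A2)] The horizon $t=t(T)$ is deterministic, $t\to\infty$ and $t\log t=o(T)$.
\end{itemize}
Let $\gamma_k=\bE x_0x_k$ and $f(\omega)=\sum_k\gamma_ke^{ik\omega}$. The minimum and maximum of $f$ satisfy $0<f_-\le f_+<\infty$. The pair $(\bar A,K)$ is also controllable, so we may choose the basis of the state space such that
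\begin{equation}\label{basis}
\sum_{j\ge0}\bar A^jKK^\top(\bar A^j)^\top=I.
\end{equation}
The matrices $P=\bE s_0s_0^\top$ and $Q=\sum_{j\ge0}(BA^j)^\top BA^j$ are positive definite.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Matrix remainders $O(\cdot)$ and $o(\cdot)$ are in Frobenius norm. Constants $c,C>0$ depend only on the model unless stated otherwise. ``W.h.p.'' means on events whose probability tends to one as $T\to\infty$.

\subsection{The prediction matrix}
Let $N=T-2t+2$. The past and future data matrices are
\[
X=(x_{i+n}),\qquad Y=(x_{t+i+n}),\qquad 0\le i<t,\quad 0\le n<N .
\]
Denote their first columns by $\mathbf x$ and $\mathbf y$. Put $\Sigma=\bE\mathbf x\mathbf x^\top$ and $\hat\Sigma=XX^\top/N$. The spectrum of $\Sigma$ lies in $[f_-,f_+]$. Let $\cO$ have rows $B,BA,\dots,BA^{t-1}$, and let $\cK=[\bar A^{t-1}K,\dots,\bar AK,K]$. The target is
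\[
L_0=\cO\cK .
\]
Iterating $s_{n+1}=\bar As_n+Kx_n$ gives
\begin{equation}\label{state}
s_t=\cK\mathbf x+\bar A^ts_0 .
\end{equation}
Moreover $\mathbf y-\cO s_t$ is independent of $\mathbf x$, and $\mathbf x-\cO s_0$ is independent of $s_0$. The population regression matrix is therefore
\begin{equation}\label{L1}
L_1:=\bE[\mathbf y\mathbf x^\top]\Sigma^{-1}=L_0+\cO\bar A^tP\cO^\top\Sigma^{-1}.
\end{equation}
We call $\delta=\|L_1-L_0\|_F$ the truncation bias. Since $\cO^\top\cO\to Q$, we have $\delta\asymp\|\bar A^t\|$. Let $\rho$ be the spectral radius of $\bar A$. If $\rho=0$, which is the purely autoregressive case, then $\delta=0$ for $t\ge p$. Otherwise
\begin{equation}\label{delta}
c\rho^t\le\delta\le Ct^p\rho^t .
\end{equation}
Some of our statements use one more assumption.
\begin{itemize}
\item[(A3)] $\delta=O(T^{-1/2})$.
\end{itemize}
It holds if $\rho=0$, or if $t\ge(1+\eps)\log T/(2\log(1/\rho))$ for some $\eps>0$.

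\subsection{Two constants of the model}
The matrices $U=\cO(\cO^\top\cO)^{-1/2}$ and $V=\cK^\top(\cK\cK^\top)^{-1/2}$ have orthonormal columns with bounded $\ell^1$ norms. By \eqref{basis}, $\cK\cK^\top\to I$, so
\begin{equation}\label{polar}
L_0=UQ^{1/2}V^\top+o(1),\qquad UV^\top=\cO Q^{-1/2}\cK+o(1).
\end{equation}
Define
\[
\alpha=\lim_{t\to\infty}\tr(V^\top\Sigma^{-1}V),\qquad \beta=\lim_{t\to\infty}\|\Sigma^{-1}V\|_F^2 .
\]
To see that the limits exist, reverse the order of the $t$ coordinates. Then $V$ converges in $\ell^2$, and $\Sigma^{-1}$ converges strongly to the inverse of the positive Toeplitz operator with symbol $f$. We have $\alpha>0$ and $p\le f_+^2\beta\le p(f_+/f_-)^2$.

\section{The estimation problem}

\subsection{Convex spectral penalties}
A \emph{convex spectral penalty} is a proper, lower semicontinuous, convex function $\Omega:\bR^{t\times t}\to(-\infty,\infty]$ such that $\Omega(O_1LO_2)=\Omega(L)$ for all orthogonal $O_1,O_2$. Examples are Schatten norms, Ky Fan norms, their squares and sums, and constraints on them. Consider
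\begin{equation}\label{conv}
\min_{L\in\bR^{t\times t}}\ \frac1{2N}\|Y-LX\|_F^2+\Omega(L).
\end{equation}
Let $\mathfrak C$ be the random set of all matrices that solve \eqref{conv} for some convex spectral penalty. A lower bound over $\mathfrak C$ applies to penalties chosen with knowledge of both the data and the true model.

We write $\hat L_\lambda$ for the solution when $\Omega=\lambda\|\cdot\|_*$. The penalty parameter of \cite{CWA} is $N\lambda$. The main theorem of that paper concerns the solution $\hat L^\eta$ of
\begin{equation}\label{constr}
\min\|L\|_*\quad\text{subject to}\quad\|Y-LX\|_F\le\eta .
\end{equation}
The nonconvex choice $\Omega=\lambda\rank$ is also considered there. It is a reduced rank regression, which one singular value decomposition solves \cite{BSW}.

\subsection{Estimating the autoregressive coefficients}
Suppose that $\hat L_\lambda$ has rank $p$, and let the rows of $\hat\cK\in\bR^{p\times t}$ span its row space. As in \cite{BDS,Bauer}, we estimate the states by $\hat\cK X$ and regress each state on the previous one. With $X^+=(x_{1+i+n})$, this gives
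\begin{equation}\label{Ahat}
\hat A=(\hat\cK X^+X^\top\hat\cK^\top)(\hat\cK XX^\top\hat\cK^\top)^{-1},\qquad
\det(I-z\hat A)=1-\sum_{i=1}^p\hat a_i(\lambda)z^i .
\end{equation}
The vector $\hat a(\lambda)$ does not depend on the choice of $\hat\cK$.

\section{Main results}

All statements assume (A1) and (A2). The level $\tau$ is defined in \eqref{tau}, and $\bar\lambda$ denotes any deterministic sequence tending to zero.

\begin{theo}\label{main}
For every $\eps>0$, w.h.p.,
\[
\inf_{\hat L\in\mathfrak C}\|\hat L-\cO\cK\|_F^2\ \ge\ (1-\eps)\Big(\delta^2+\kappa^2f_+^2\beta\,\frac{t\log t}T\Big).
\]
The bound is sharp: for the nuclear norm with $\lambda=(1+\eps)\tau$,
\[
\|\hat L_\lambda-\cO\cK\|_F^2=(1+o_P(1))\Big(\delta^2+(1+\eps)^2\kappa^2f_+^2\beta\,\frac{t\log t}T\Big).
\]
\end{theo}

\begin{coro}\label{horizon}
Suppose that $\rho>0$. For every horizon satisfying {\rm(A2)},
\[
\inf_{\hat L\in\mathfrak C}\|\hat L-\cO\cK\|_F^2\ \ge\ (1+o_P(1))\,\frac{\kappa^2f_+^2\beta}{2\log(1/\rho)}\cdot\frac{\log T\,\log\log T}{T},
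\]
with equality for a suitable horizon $t\sim\log T/(2\log(1/\rho))$.
\end{coro}

The level $\tau$ is also the sharp threshold for order selection.

\begin{theo}\label{path}
{\rm(i)} Fix $\eps>0$. W.h.p., $\rank\hat L_\lambda=p$ for all $\lambda\in[(1+\eps)\tau,\bar\lambda]$. Uniformly in this range,
\[
\hat L_\lambda=L_1-\lambda UV^\top\Sigma^{-1}+o_P(\lambda).
\]
{\rm(ii)} Fix $r\in(0,1)$ and let $\lambda=r\tau$. Then
\[
\rank\hat L_\lambda=t^{1-r^2+o_P(1)},\qquad\|\hat L_\lambda-L_1\|_F^2=\tau^2\,t^{1-r^2+o_P(1)} .
\]
\end{theo}

Proposition \ref{noise} below implies $\|\hat\Sigma\|\to f_+$ in probability. By the uniformity in (i), the data-driven level $(1+\eps)\kappa\|\hat\Sigma\|\sqrt{t\log t/T}$ performs like $(1+\eps)\tau$.

The next result shows that the rank penalty removes the logarithm and that well conditioned weights do not. Such weights include those of canonical correlation analysis.

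\begin{prop}\label{variants}
{\rm(i)} Let $\hat L$ solve \eqref{conv} with $\Omega=\lambda\rank$, where $\lambda\to0$ and $\lambda/\tau^2\to\infty$. Then $\rank\hat L=p$ w.h.p., and $\|\hat L-L_1\|_F^2=O_P(t/T)$.

{\rm(ii)} Assume {\rm(A3)} and fix $k\ge1$. There is $c_k>0$ such that the following holds w.h.p. For all convex spectral penalties $\Omega$ and all $t\times t$ matrices $M_1,M_2,M_3$ with condition numbers at most $k$, every minimizer $\hat L$ of
\[
\frac1{2N}\|M_1(Y-LX)\|_F^2+\Omega(M_2LM_3)
\]
satisfies $\|\hat L-\cO\cK\|\ge c_k\tau$.
\end{prop}

We turn to the joint estimation of the order and the coefficients.

\begin{theo}\label{joint}
Assume {\rm(A3)}. There is a nonzero vector $\mathfrak b\in\bR^p$, depending only on the model, such that, uniformly over all $\lambda\le\bar\lambda$ with $\rank\hat L_\lambda=p$,
\[
\lambda\ge(1-o_P(1))\tau\qquad\text{and}\qquad\hat a(\lambda)=a+\lambda\mathfrak b+o_P(\lambda).
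\]
In particular, every such $\lambda$ gives $\sqrt T\,\|\hat a(\lambda)-a\|\ge(1-o_P(1))\,\kappa f_+\|\mathfrak b\|\sqrt{t\log t}$.
\end{theo}

For an AR(1) process with $0<|a|<1$, the constants are
\[
f_+^2\beta=\frac{1+a^2}{(1-|a|)^4},\qquad \mathfrak b=\operatorname{sign}(a)\,\frac{(1-a^2)^{3/2}}{\sigma_e^2}.
\]

Finally, a radius fixed in advance, as in \cite{CWA}, loses a power of $T$. The cause is the fluctuation of the residual norm, a known weakness of the discrepancy principle \cite{BM}. Put $\varsigma^2=2\sum_k\gamma_k^2$, and let $\Phi$ be the standard normal distribution function.

\begin{theo}\label{radius}
Assume {\rm(A3)} and $t=o(\sqrt T)$. Let $\eta=\eta(T)$ be deterministic, possibly depending on the model. Set $\mathcal R=t^{-1}\sqrt T\,\|\hat L^\eta-\cO\cK\|_F^2$, with $\mathcal R=\infty$ if \eqref{constr} is infeasible. Then $\limsup\bP(\mathcal R\le y)\le Cy$ for every $y>0$. If moreover $\bP(\|Y-\cO\cK X\|_F\le\eta)\to\Phi(z)$ for some $z\in\bR$, then
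\[
\bP(\mathcal R\le y)\ \longrightarrow\ \Phi(z)-\Phi\Big(z-\frac{\alpha y}{\beta\varsigma}\Big).
\]
\end{theo}

The rest of this section derives these results from one proposition on the noise, which is proved in the Appendix.

\subsection{The noise matrix}
Let $Z$ be the $2t\times N$ matrix obtained by placing $X$ above $Y$. Put $\hat\Gamma=ZZ^\top/N$, $\Gamma=\bE\hat\Gamma$, and
\[
W=\frac1N(Y-L_1X)X^\top,\qquad n(r)=\#\{i:\sigma_i(W)>r\tau\}.
\]

\begin{prop}\label{noise}
{\rm(i)} $\|\hat\Gamma-\Gamma\|=O_P(\tau)$.

{\rm(ii)} For deterministic $u,v\in\bR^{2t}$, $\Var(u^\top\hat\Gamma v)\le2f_+^2\|u\|_1^2\|v\|_2^2/N$. Moreover
\[
\|U^\top W\|_F+\|WV\|_F=O_P(\sqrt{t/T}),\qquad\|W\|_F=O_P(t/\sqrt T).
\]

{\rm(iii)} $\|W\|=(1+o_P(1))\tau$, and $n(r)=t^{1-r^2+o_P(1)}$ for each fixed $r\in(0,1)$.
\end{prop}

Consequently there are events of probability tending to one on which
\begin{equation}\label{event}
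\|\hat\Gamma-\Gamma\|=o(1),\qquad\sigma_1(W)\sim\sigma_{2p+1}(W)\sim\tau,\qquad\|U^\top W\|_F+\|WV\|_F=o(\tau),
\end{equation}
with deterministic remainders. We work on these events, so the remainders below are uniform in the penalty. On them, $\hat\Sigma$ and its inverse are bounded in operator norm.

\subsection{Some deterministic facts}
For $\Delta=L-L_1$ we have
\begin{equation}\label{rss}
\|Y-LX\|_F^2=\|Y-L_1X\|_F^2+N\big(\tr(\Delta\hat\Sigma\Delta^\top)-2\langle W,\Delta\rangle\big).
\end{equation}
Thus, for convex $\Omega$, a matrix $\hat L=L_1+\Delta$ solves \eqref{conv} if and only if
\begin{equation}\label{kkt}
G:=W-\Delta\hat\Sigma\in\partial\Omega(\hat L).
\end{equation}

\begin{lemm}[Lewis \cite{Lewis}]\label{lewis}
If $\Omega$ is a convex spectral penalty and $G\in\partial\Omega(L)$, there are orthonormal bases $(u_i)$ and $(v_i)$ such that $L=\sum_i\sigma_i(L)u_iv_i^\top$ and $G=\sum_i\sigma_i(G)u_iv_i^\top$.
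\end{lemm}

For $\Omega=\lambda\|\cdot\|_*$, the subgradients at $L$ are exactly the matrices $G$ of this form with $\|G\|\le\lambda$ and $\sigma_i(G)=\lambda$ for $i\le\rank L$.

Next, suppose that $L=L_0+o(1)$, and let $\hat U,\hat V$ hold $p$ leading pairs of singular vectors of $L$. We apply the Davis--Kahan theorem to $\left(\begin{smallmatrix}0&L\\L^\top&0\end{smallmatrix}\right)$, using \eqref{polar}, and obtain
\begin{equation}\label{dk}
\hat U\hat U^\top=UU^\top+o(1),\qquad\hat V\hat V^\top=VV^\top+o(1),\qquad\hat U\hat V^\top=UV^\top+o(1).
\end{equation}
With \eqref{event}, this gives
\begin{equation}\label{tangent}
\|\hat U^\top W\|_F+\|W\hat V\|_F=o(\tau).
\end{equation}

Lastly, the truncation bias is almost orthogonal to the shrinkage bias:
\begin{equation}\label{orth}
(L_1-L_0)\Sigma^{-1}V=o(\delta).
\end{equation}
By \eqref{L1}, it suffices to show that $\cO^\top\Sigma^{-2}V\to0$. The rows of $\cO$ decay geometrically from the top, and those of $V$ from the bottom. Approximate $y^{-2}$ by a polynomial on $[f_-,f_+]$, and then truncate the summable sequence $(\gamma_k)$. This approximates $\Sigma^{-2}$ in operator norm, to any accuracy and uniformly in $t$, by a matrix of bounded bandwidth. For such a matrix the claim is clear.

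\subsection{Proof of Theorem \ref{path}}
Let $\lambda>0$ be $o(1)$, and put $d(\lambda)^2=\sum_i(\sigma_i(W)-\lambda)_+^2$. We build an approximate solution of \eqref{kkt}. The matrix
\[
\tilde L=L_1-\lambda UV^\top\hat\Sigma^{-1}
\]
has its columns in the range of $U$ and equals $L_0+o(1)$, so it has rank $p$. Let $\tilde U,\tilde V$ hold its singular vectors, and let $W'=(I-\tilde U\tilde U^\top)W(I-\tilde V\tilde V^\top)$. Obtain $W''$ from $W'$ by lowering to $\lambda$ every singular value that exceeds $\lambda$. Then $\tilde G=\lambda\tilde U\tilde V^\top+W''$ is a subgradient of $\lambda\|\cdot\|_*$ at $\tilde L$. Also
\[
G-\tilde G=E-(\hat L_\lambda-\tilde L)\hat\Sigma,\qquad E=W-W''+\lambda(UV^\top-\tilde U\tilde V^\top).
\]
By \eqref{dk}, \eqref{tangent} and $\sigma_i(W')\le\sigma_i(W)$, we have $\|E\|_F\le d(\lambda)+o(\lambda+\tau)$. Monotonicity of the subdifferential gives $\langle G-\tilde G,\hat L_\lambda-\tilde L\rangle\ge0$. Hence $\|\hat L_\lambda-\tilde L\|_F\le C\|E\|_F$, and
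\begin{equation}\label{witness}
\|\hat L_\lambda-\tilde L\|_F+\|G-\tilde G\|_F\le Cd(\lambda)+o(\lambda+\tau).
\end{equation}

(i) Here $d(\lambda)=0$, so \eqref{witness} gives the expansion. In particular the rank is at least $p$. It is at most $p$ because $\sigma_{p+1}(G)\le\|W\|+o(\lambda)<\lambda$.

(ii) For $r<r'<1$ we have $(r'-r)^2\tau^2n(r')\le d(\lambda)^2\le\|W\|^2n(r)$. Hence $d(\lambda)^2=\tau^2t^{1-r^2+o_P(1)}$. Mirsky's inequality and \eqref{kkt} give
\begin{equation}\label{mirsky}
\|\Delta\hat\Sigma\|_F^2\ge\sum_i(\sigma_i(W)-\sigma_i(G))^2\ge d(\lambda)^2 .
\end{equation}
Together with \eqref{witness}, this proves the claim on the error.

Let $m=\rank\hat L_\lambda$. Since $W-G$ has rank at most $m+p$,
\begin{equation}\label{ranklow}
\sigma_{m+p+1}(W)\le\lambda ,
\end{equation}
and so $m\ge n(r)-p$. For $0<r'<r$, the terms with $n(r')<i\le m$ in \eqref{mirsky} give
\[
(m-n(r'))(r-r')^2\tau^2\le\tau^2t^{1-r^2+o_P(1)}.
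\]
Letting $r'$ increase to $r$ completes the proof. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{horizon}}
The second assertion of the theorem follows from Theorem \ref{path}(i), since the cross term is $o(\delta\tau)$ by \eqref{orth}.

For the first, fix $0<r<r'<1$. Let $\hat L\in\mathfrak C$ and $D=\hat L-L_0$. We may assume $\|D\|_F^2\le\delta^2+\beta\tau^2=o(1)$. Take the bases of Lemma \ref{lewis}, let $\hat U,\hat V$ hold their first $p$ vectors, and put $g_i=\sigma_i(G)$ and $g=\operatorname{diag}(g_1,\dots,g_p)$. By \eqref{kkt},
\begin{equation}\label{D}
D=(L_1-L_0)+(W-G)\hat\Sigma^{-1}.
\end{equation}
Using \eqref{tangent}, we get
\[
\hat U^\top D=\hat U^\top(L_1-L_0)-g\hat V^\top\hat\Sigma^{-1}+o(\tau).
\]
The first term has norm $(1+o(1))\delta$, because the columns of $L_1-L_0$ lie in the range of $U$. The norm of the second is comparable to $\|g\|_F$, and is at least $g_p(\sqrt\beta-o(1))$. By \eqref{dk} and \eqref{orth}, their inner product is $o(\delta)\|g\|_F$. Therefore
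\begin{equation}\label{top}
\|\hat U^\top D\|_F^2\ge(1-o(1))(\delta^2+\beta g_p^2)-o(\tau^2).
\end{equation}

If $g_p\ge r\tau$, this yields $\|D\|_F^2\ge(r^2-o(1))(\delta^2+\beta\tau^2)$.

Suppose instead that $g_p<r\tau$. By \eqref{D}, the matrix $(I-\hat U\hat U^\top)D\hat\Sigma$ differs from $W-\sum_{i>p}g_iu_iv_i^\top$ by a matrix of rank at most $3p$. The sum has operator norm at most $g_p$. By Weyl's inequalities, $(I-\hat U\hat U^\top)D\hat\Sigma$ has at least $n(r')-3p$ singular values above $(r'-r)\tau$. Now $n(r')\to\infty$ in probability, and $n(r')$ does not depend on $\Omega$. So w.h.p.\ $\|(I-\hat U\hat U^\top)D\|_F^2\ge\beta\tau^2$ for all such $\hat L$. Adding \eqref{top} gives the same bound as in the first case. As $r$ can be taken close to one, the theorem follows.

For the corollary, let $t_0=\log T/(2\log(1/\rho))$. If $t\le(1-\eps)t_0$, then $\delta^2\ge cT^{\eps-1}$ by \eqref{delta}. Otherwise $t\log t\ge(1-\eps-o(1))\,t_0\log\log T$. This proves the lower bound. For $t=\lceil t_0+\sqrt{t_0}\,\rceil$ we have $\delta^2=o(1/T)$, which gives equality. \qed

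\subsection{Proof of Proposition \ref{variants}}
(i) By \eqref{rss} and the Eckart--Young theorem, $\hat L\hat\Sigma^{1/2}$ is obtained from $L_1\hat\Sigma^{1/2}+W\hat\Sigma^{-1/2}$ by deleting the singular values below $\sqrt{2\lambda}$. Hence $\hat L$ has rank $p$, as does $L_1$. Comparing their criteria gives
\[
c\|\Delta\|_F^2\le\langle W,\Delta\rangle\le\sqrt{2p}\,\|W\|\,\|\Delta\|_F .
\]
Thus $\Delta=o(1)$, and the pseudoinverse $\hat L^\dagger$ is bounded. Let $\Pi=UU^\top$ and $\Pi'=VV^\top+O(\delta)$ be the projections on the column and row spaces of $L_1$. From $\hat L=\hat L\hat L^\dagger\hat L$ we get
\[
(I-\Pi)\Delta(I-\Pi')=(I-\Pi)\Delta\hat L^\dagger\Delta(I-\Pi'),
\]
a matrix of nuclear norm at most $C\|\Delta\|_F^2$. Therefore
\[
c\|\Delta\|_F^2\le(\|\Pi W\|_F+\|W\Pi'\|_F)\|\Delta\|_F+C\tau\|\Delta\|_F^2 .
\]
We conclude by Proposition \ref{noise}(ii), since $\tau\to0$ and $\delta\tau=o(\sqrt{t/T})$.

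(ii) Keep the notation $G=W-\Delta\hat\Sigma$. Optimality means that $G'=M_2^{-\top}M_1^\top M_1GM_3^{-\top}$ is a subgradient of $\Omega$ at $L'=M_2\hat LM_3$. Lemma \ref{lewis} gives $\|G'L'^\top\|=\|G'\|\,\|L'\|$. Since $G'L'^\top=M_2^{-\top}M_1^\top M_1G\hat L^\top M_2^\top$, it follows that
\[
\|G\|\,\|\hat L\|\le C_k\|G\hat L^\top\| .
\]
We may assume $\|\Delta\|\le\tau$. Then $\|\hat L\|\asymp1$, and $\|W\hat L^\top\|=o(\tau)$ by \eqref{event}. Hence $\|W\|\le C_k'\|\Delta\|+o(\tau)$. The claim follows because $\|W\|\sim\tau$ and $\delta=o(\tau)$. \qed

\subsection{Proof of Theorem \ref{joint}}
Suppose that $\rank\hat L_\lambda=p$. Inequality \eqref{ranklow} holds for every $\lambda\ge0$, so $\lambda\ge\sigma_{2p+1}(W)\sim\tau$. In particular $\delta=o(\lambda)$. The matrix $\Delta=(W-G)\hat\Sigma^{-1}$ has rank at most $2p$ and operator norm $O(\lambda)$, so \eqref{dk} applies. Since $\hat U^\top G=\lambda\hat V^\top$, equations \eqref{D}, \eqref{tangent} and \eqref{polar} give
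\[
\hat U^\top\hat L_\lambda=\hat U^\top\cO\big(\cK-\lambda Q^{-1/2}\cK\Sigma^{-1}\big)+o(\lambda).
\]
The matrix $\hat U^\top\cO$ has a bounded inverse. We may therefore take
\[
\hat\cK=\cK+R\cK\Sigma^{-1}+o(\lambda),\qquad R=-\lambda Q^{-1/2}.
\]

Let $\mathbf x^+=(x_1,\dots,x_t)^\top$ and $\Sigma_1=\bE\mathbf x^+\mathbf x^\top$. In \eqref{Ahat} we can replace $XX^\top/N$ and $X^+X^\top/N$ by $\Sigma$ and $\Sigma_1$, at a cost $o_P(\lambda)$. Indeed, both errors are submatrices of $\hat\Gamma-\Gamma$. Between two factors $\cK$ they contribute $O_P(T^{-1/2})$ by Proposition \ref{noise}(ii), and the other terms are $O(\lambda)\|\hat\Gamma-\Gamma\|$.

From \eqref{state} and $s_{t+1}=As_t+Ke_t$ we get
\[
\cK\Sigma\cK^\top=P+O(\delta),\qquad\cK\Sigma_1=A\cK\Sigma+O(\delta).
\]
Also $\cK\mathbf x=\bar A^{t-1}Kx_0+\cK'\mathbf x^+$, where $\cK'=[\bar A^{t-2}K,\dots,K,0]$. By \eqref{basis}, this gives
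\[
\cK\Sigma^{-1}\Sigma_1\cK^\top=\cK\cK'^\top+o(1)=\bar A+o(1).
\]
Consequently
\[
\hat A=(AP+AR+R\bar A)(P+2R)^{-1}+o_P(\lambda)=A+(R\bar A-AR)P^{-1}+o_P(\lambda),
\]
and
\[
(I+RP^{-1})^{-1}\hat A\,(I+RP^{-1})=A+R(\bar AP^{-1}-P^{-1}A)+o_P(\lambda).
\]
By Lemma \ref{algebra}, $\bar AP^{-1}-P^{-1}A=uv^\top$, where $u\ne0$ and $(v^\top,A)$ is observable. The determinant formula for a rank one perturbation now gives, coefficient by coefficient,
\[
\det(I-z\hat A)=\det(I-zA)\Big(1+\lambda z\,v^\top(I-zA)^{-1}Q^{-1/2}u\Big)+o_P(\lambda).
\]
The coefficient of $\lambda$ is a polynomial, which we write as $-\sum_i\mathfrak b_iz^i$. By observability, the numbers $v^\top A^jQ^{-1/2}u$ do not all vanish. Hence $\mathfrak b\ne0$. \qed

\subsection{Proof of Theorem \ref{radius}}
Let $S=\|Y-L_1X\|_F^2$. By \eqref{rss} with $L=0$, the difference $\|Y\|_F^2-S$ is a deterministic number plus $O_P(T\tau)=o_P(t\sqrt T)$. Among $x_t^2,\dots,x_T^2$, all but at most $2t$ occur exactly $t$ times in $\|Y\|_F^2$. So $\|Y\|_F^2-t\sum_{n=t}^Tx_n^2$ has variance $O(t^3)=o(t^2T)$. The variable $T^{-1/2}\sum_{n=t}^T(x_n^2-\gamma_0)$ converges in law to $\mathcal N(0,\varsigma^2)$ \cite[Section 7.3]{BD}. We can thus write
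\[
\eta^2-S=\varsigma t\sqrt T\,(z_T-\zeta_T),
\]
where $z_T$ is deterministic and $\zeta_T$ converges in law to $\mathcal N(0,1)$.

Suppose that $\mathcal R\le y$. For large $T$, we then have $\|\Delta\|_F^2\le2yt/\sqrt T=o(1)$. So $\hat L^\eta\ne0$, and the constraint is active. By \eqref{rss} and $\|W\|_F=O_P(t/\sqrt T)$, this forces $|z_T-\zeta_T|\le Cy+o_P(1)$. The first claim follows.

For the second, \eqref{rss} shows that both $\|Y-L_0X\|_F^2$ and $\min_L\|Y-LX\|_F^2$ are $S+O_P(t^2)$, and $t^2=o(t\sqrt T)$. Hence $z_T\to z$. It also follows that, for each $\eps>0$, the probability that $\zeta_T>z+\eps$ and \eqref{constr} is feasible tends to zero.

It remains to treat the event $\eps\le z-\zeta_T\le1/\eps$. Choose $\bar\lambda$ with $t/\sqrt T\ll\bar\lambda^2\ll1$. For $2\tau\le\lambda\le\bar\lambda$, the remainder in Theorem \ref{path}(i) has rank at most $3p$. So $\langle W,\hat L_\lambda-L_1\rangle=o(\lambda\tau)$ by \eqref{event}, and
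\[
\|Y-\hat L_\lambda X\|_F^2-S=(\alpha+o(1))\,T\lambda^2 .
\]
The left side is continuous in $\lambda$, and $\tau^2\ll t/\sqrt T$. It therefore equals $\eta^2-S$ for some $\lambda$ in this range. For that $\lambda$, strict convexity of \eqref{conv} makes $\hat L_\lambda$ the unique solution of \eqref{constr}. Its squared error is $(\beta+o(1))\lambda^2$, so $\mathcal R=(\beta\varsigma/\alpha)(z-\zeta_T)+o(1)$. Letting $\eps\to0$ ends the proof. \qed

\section{Conclusion}

Under (A1)--(A3), the squared error of the nuclear norm subspace method can be brought down to $\kappa^2f_+^2\beta\,t\log t/T$. No convex spectral penalty lowers this constant, and no well conditioned weighting lowers its order. Selecting the order through a vanishing nuclear norm penalty also rules out the root-$T$ rate for the usual state regression.

These lower bounds do not cover estimators that impose a Hankel structure, use strongly adaptive weights, or refit after selecting the order. Theorem \ref{joint} does not cover coefficients read from the column space of $\hat L_\lambda$. All our results are asymptotic, and we have not treated non-Gaussian noise or an order that grows with $T$.

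\section{Appendix: Technical intermediate results}

\subsection{Proof of Proposition \ref{noise}}
Let $M=T+1$ and $\omega_j=2\pi j/M$. The variables
\[
I_j=\frac1{M\sigma_e^2}\Big|\sum_{n=0}^{M-1}e_ne^{-in\omega_j}\Big|^2,\qquad0<j<M/2,
\]
are independent standard exponentials. Define
\[
\xi_k=\frac2M\sum_{0<j<M/2}f(\omega_j)(I_j-1)\cos(k\omega_j).
\]

\subsubsection{First step: moderate deviations}
Let $S=\sum_jc_j(I_j-1)$ with $\max_j|c_j|=O(t/T)$. We have $\log\bE e^{y(I_j-1)}=\frac12y^2(1+O(|y|))$ for $|y|\le\frac12$, and $\max_j|c_j|\log t/\tau=O(\tau)\to0$. For each fixed $u\in\bR$, therefore,
\begin{equation}\label{mgf}
\frac1{\log t}\log\bE\exp\Big(\frac{uS\log t}\tau\Big)=(1+o(1))\,\frac{u^2\Var(S)\log t}{2\tau^2}.
\end{equation}
Fix $q,r>0$. If $\Var(S)\sim q\tau^2/(2\log t)$, the right side tends to $qu^2/4$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $S/\tau$ then satisfies a large deviation principle with speed $\log t$ and rate function $y^2/q$. In particular,
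\begin{equation}\label{md}
\bP(S>r\tau)=t^{-r^2/q+o(1)}.
\end{equation}

Now let $h\in\bR^{2t-1}$ and $S=\sum_{k=1}^{2t-1}h_k\xi_k$. Then
\begin{equation}\label{coef}
c_j=\frac2Mf(\omega_j)\,\check h(\omega_j),\qquad\check h(\omega)=\sum_kh_k\cos(k\omega),\qquad\sum_{j=0}^{M-1}\check h(\omega_j)^2=\frac M2\|h\|_2^2,
\end{equation}
where the last identity holds once $M>4t$. So $\Var(S)\le f_+^2\|h\|_2^2/M$ and $|c_j|\le2f_+\sqrt{2t}\,\|h\|_2/M$. Chernoff's bound and \eqref{mgf} with $u=2r/q$ give, uniformly in $h$,
\begin{equation}\label{tail}
\|h\|_2^2\le\tfrac12q\kappa^2t\quad\Longrightarrow\quad\bP\Big(\sum_kh_k\xi_k>r\tau\Big)\le t^{-r^2/q+o(1)} .
\end{equation}
By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $O(t)$ is at most twice its maximum on a grid of $O(t)$ points. Apply \eqref{tail} with $h_k=\pm\cos(k\omega)$ and $h_k=\pm\sin(k\omega)$ on this grid. For an absolute constant $C_0$, we get w.h.p.
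\begin{equation}\label{symbol}
\sup_\omega\Big|\sum_{k=1}^{2t-1}\xi_ke^{ik\omega}\Big|\le C_0\tau .
\end{equation}

\subsubsection{Second step: reduction to a Hankel matrix}
Define the periodic series $x_n^\circ=\sum_{j\ge0}\psi_je_{(n-j)\bmod M}$. Its covariance matrix over one period has eigenvalues $f(\omega_j)$, and
\[
\bE\sum_{n=0}^{T}|x_n-x_n^\circ|\le2\sigma_e\sum_jj|\psi_j|<\infty .
\]
Let $Z^\circ=(x^\circ_{i+n})$, for $0\le i<2t$ and $0\le n<M$. The operator norm of a Hankel or Toeplitz matrix is at most the supremum of the trigonometric polynomial with the same coefficients. Hence the first $N$ columns of $Z^\circ$ differ from $Z$ by $O_P(1)$ in operator norm. The remaining columns involve fewer than $4t$ consecutive values of $x^\circ$. By Gaussian tails on a grid, they form a matrix of norm $O_P(\sqrt{t\log t})$.

The matrix $Z^\circ Z^{\circ\top}/M$ is Toeplitz, with entries $M^{-1}\sum_{j=0}^{M-1}f(\omega_j)I_j\cos(k\omega_j)$, where $I_j$ is defined by the same formula for all $j$. These entries have means $\sum_l\gamma_{k+lM}$, which differ from $\gamma_k$ by an amount exponentially small in $M$. The centered terms $j=0$ and $j=M/2$ contribute $O_P(t/T)$ in operator norm. Since $\xi_0=O_P(T^{-1/2})$, \eqref{symbol} shows that $\|(\xi_{i-j})_{i,j<2t}\|=O_P(\tau)$, and hence $\|Z^\circ\|=O_P(\sqrt T)$. Altogether,
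\begin{equation}\label{toep}
\big\|\hat\Gamma-\Gamma-(\xi_{i-j})_{i,j<2t}\big\|=O_P\big(T^{-1/2}+t\log t/T\big)=o_P(\tau).
\end{equation}
This proves (i).

For (ii), let $x=(x_0,\dots,x_T)^\top$ and write $Z^\top u=F_ux$. The Toeplitz matrix $F_u$ satisfies $\|F_u\|\le\|u\|_1$ and $\|F_u\|_F^2=N\|u\|_2^2$. Any quadratic form $x^\top Fx$ has variance at most $2f_+^2\|F\|_F^2$. Taking $F=F_u^\top F_v/N$ gives the variance bound. Summing it over coordinate vectors gives $\|\hat\Gamma-\Gamma\|_F=O_P(t/\sqrt T)$, and $\|(\hat\Gamma-\Gamma)u\|_2=O_P(\sqrt{t/T})$ when $\|u\|_1=O(1)$.

Let $\Xi$ be the lower left $t\times t$ block of $\hat\Gamma-\Gamma$. Then $W=\Xi-L_1(\hat\Sigma-\Sigma)$, and
\[
\|L_1(\hat\Sigma-\Sigma)\|_F\le C\|V^\top(\hat\Sigma-\Sigma)\|_F+\delta\|\hat\Sigma-\Sigma\|=O_P(\sqrt{t/T}).
\]
The rest of (ii) follows.

The assertions in (iii) are unaffected by perturbations of operator norm $o_P(\tau)$. By \eqref{toep}, after reversing the order of the columns, it suffices to prove them for
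\[
H=(\xi_{i+j+1})_{0\le i,j<t}.
\]
For finitely supported complex sequences on $\mathbb Z$, define the bilinear form
\[
\cH(u,v)=\sum_{k=0}^{2t-2}\xi_{k+1}(u*v)_k .
\]
It equals $u^\top Hv$ when $u$ and $v$ are supported in $\{0,\dots,t-1\}$. On the event \eqref{symbol}, its norm on $\ell^2\times\ell^2$ is at most $C_0\tau$.

Write $u^\theta_k=e^{ik\theta}u_k$ and $\nabla u_k=u_k-u_{k-1}$. With $w=u*v$, we have
\[
\re\cH(u^\theta,v^\theta)=\sum_{k=0}^{2t-2}\xi_{k+1}\re(e^{ik\theta}w_k).
\]
Summation by parts gives
\begin{equation}\label{half}
\Big|\sum_k\big(\re(e^{ik\theta}w_k)\big)^2-\tfrac12\|w\|_2^2\Big|\le\tfrac12\Big|\sum_kw_k^2e^{2ik\theta}\Big|\le\frac{\|w\|_\infty\|\nabla w\|_1}{2|\sin\theta|}.
\end{equation}

\subsubsection{Third step: upper bounds in (iii)}
We use a partition of unity in frequency, in the spirit of IMS localization \cite{CFKS}. Fix $0<\eps<1/4$. Put $\ell=\lceil\eps t\rceil$, $m=\lceil\eps^3t\rceil$ and $g=(2\ell+1)^{-1/2}\mathbf 1_{[-\ell,\ell]}$. Let $\Theta$ be the set of the $J=4t$ angles $2\pi j/J$. Orthogonality of characters gives
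\[
\frac1J\sum_{\theta\in\Theta}g^\theta*g^\theta=\mathbf 1_{\{0\}},\qquad\frac1J\sum_{\theta\in\Theta}\|u*w^\theta\|_2^2=\|u\|_2^2\|w\|_2^2,
\]
the latter whenever $w$ is supported on at most $J$ consecutive integers. So $\iota:u\mapsto(J^{-1/2}u*g^\theta)_{\theta\in\Theta}$ is an isometry on $\mathbb C^t$, and
\[
u^\top Hv=\frac1J\sum_{\theta\in\Theta}\cH(u*g^\theta,v*g^\theta).
\]

Cover $[-\ell,t-1+\ell]$ by $d$ consecutive blocks of $m$ integers. For large $t$ we can have $dm\le(1+4\eps)t$, and then $d\le2\eps^{-3}$. Let $\mathcal E$ be the space of sequences that are constant on each block and vanish elsewhere. Let $\Pi_\theta$ be the orthogonal projection on $\{u^\theta:u\in\mathcal E\}$. If $w$ is supported in the blocks, the formula for the variance within each block gives
\[
\|w-\Pi_0w\|_2^2\le\frac1{2m}\sum_{|s|<m}\|w-w(\cdot-s)\|_2^2 .
\]
Apply this to $w=u^{-\theta}*g$ and average over $\theta$. Since $\|g-g(\cdot-s)\|_2^2\le|s|/\ell$, we obtain
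\[
\frac1J\sum_{\theta\in\Theta}\|(I-\Pi_\theta)(u*g^\theta)\|_2^2\le\frac{m-1}{2\ell}\|u\|_2^2\le\eps^2\|u\|_2^2 .
\]
Thus $\iota$ is within $\eps$ of the contraction $(\bigoplus_\theta\Pi_\theta)\iota$. Let $H_\theta$ be the $d\times d$ matrix of $\cH$ in an orthonormal basis of the range of $\Pi_\theta$. On the event \eqref{symbol}, it follows that
\begin{equation}\label{ims}
\sigma_i(H)\le\sigma_i\Big(\bigoplus_{\theta\in\Theta}H_\theta\Big)+2C_0\eps\tau\qquad\text{for all }i .
\end{equation}

Let $u,v\in\mathcal E$ be unit vectors and $w=u*v$. Then $\|w\|_\infty\le1$ and
\[
\|\nabla w\|_1\le\|\nabla u\|_1\|v\|_1\le2\sqrt{d/m}\,\sqrt{dm}=2d .
\]
The convolution of the functions $s\mapsto u_{\lfloor s\rfloor}$ and $s\mapsto v_{\lfloor s\rfloor}$ is a shift of the piecewise linear interpolant of $w$. Its squared $L^2$ norm is $\|w\|_2^2-\frac16\|\nabla w\|_2^2$. By the definition of $\kappa$ and scaling, this is at most $\kappa^2dm$. Hence $\|w\|_2^2\le(1+4\eps)\kappa^2t+d^2$.

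By \eqref{half}, we can apply \eqref{tail} to $\re\cH(u^\theta,v^\theta)$ with $q=1+5\eps$ whenever $|\sin\theta|\ge t^{-1}\log t$ and $t$ is large. For the other $O(\log t)$ angles, we can apply it with $q=2(1+5\eps)$. The unit sphere of $\mathcal E$ has an $\eps$-net whose size is bounded in terms of $\eps$. The maximum of $\re\cH(u^\theta,v^\theta)$ over this net is at least $(1-2\eps)\|H_\theta\|$. For each $r>0$, therefore,
\[
\bE\,\#\{\theta:\|H_\theta\|>r\tau\}\le t^{1-r_\eps^2+o(1)}+t^{-r_\eps^2/2+o(1)},\qquad r_\eps^2=\frac{(1-2\eps)^2r^2}{1+5\eps}.
\]
Combine this with Markov's inequality and \eqref{ims}. W.h.p., the number of singular values of $H$ above $(r+2C_0\eps)\tau$ is at most $t^{1-r_\eps^2+\eps}$ if $r_\eps\le1$, and is zero if $r_\eps>1$. As $\eps$ is arbitrary, both upper bounds follow.

\subsubsection{Fourth step: lower bounds in (iii)}
Fix $r\in(0,1)$ and a small $\eps>0$. By Plancherel and Cauchy--Schwarz, $\|\varphi*\chi\|_2^2\le\|\varphi*\varphi\|_2\|\chi*\chi\|_2$. Taking absolute values and smoothing, we find a smooth $\varphi\ge0$ with compact support in $(0,1)$, $\|\varphi\|_2=1$ and $\|\varphi*\varphi\|_2\ge(1-\eps)\kappa$.

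Choose an open interval in $(0,\pi)$ on which $f\ge(1-\eps)f_+$. Let $\Theta$ now be a grid of spacing $t^{\eps-1}$ in a fixed compact subinterval, so that $\#\Theta\asymp t^{1-\eps}$. Put $u_k=t^{-1/2}\varphi(k/t)$, $\hat u(\omega)=\sum_ku_ke^{ik\omega}$ and $w=u*u$. By repeated summation by parts, $\hat u(\omega)$ and $\sum_ku_k^2e^{ik\omega}$ are $O(t^{-2})$ for $\frac12t^{\eps-1}\le|\omega|\le\pi$. In particular, the Gram matrix of $(u^\theta)_{\theta\in\Theta}$ has norm $1+o(1)$.

The variable $S_\theta=\re\cH(u^\theta,u^\theta)$ has the coefficients \eqref{coef}, with $h_{k+1}=w_k\cos(k\theta)$ and
\[
\check h(\omega)=\tfrac12\re\Big(e^{i\omega}\big(\hat u(\omega-\theta)^2+\hat u(\omega+\theta)^2\big)\Big).
\]
This is $O(t^{-4})$ for $\omega\in[0,\pi]$ with $|\omega-\theta|\ge\frac12t^{\eps-1}$. Let $S'_\theta$ keep only the terms of $S_\theta$ with $|\omega_j-\theta|<\frac12t^{\eps-1}$. The $S_\theta'$ are independent, and $\max_\theta|S_\theta-S'_\theta|=o_P(\tau)$ by Chebyshev's inequality.

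Riemann sums and \eqref{half} give $\|h\|_2^2=(1+o(1))\frac t2\|\varphi*\varphi\|_2^2$. By \eqref{coef}, uniformly in $\theta\in\Theta$,
\[
(1-\eps)^4-o(1)\le\frac{2\log t}{\tau^2}\Var(S_\theta')\le1+o(1).
\]
Apply \eqref{md} to the least favorable $\theta$, along subsequences on which this ratio converges. We obtain
\[
\min_{\theta\in\Theta}\bP(S'_\theta>r\tau)\ge t^{-r^2(1-\eps)^{-4}-o(1)}.
\]
Let $k$ be the number of angles with $S'_\theta>r\tau$. By independence, w.h.p.
\[
k\ge t^{1-2\eps-r^2(1-\eps)^{-4}},
\]
provided $\eps$ is small enough for the exponent to be positive.

Let $F$ have the corresponding $k$ vectors $u^\theta$ as columns. W.h.p.,
\[
(r-o(1))k\tau\le\re\tr(F^\top HF)\le\|F\|^2\sum_{i\le k}\sigma_i(H),\qquad\|F\|^2\le1+o(1).
\]
Since $\sigma_1(H)\le C_0\tau$, for each $0<r'<r$ at least $(r-r'-o(1))k/C_0$ singular values exceed $r'\tau$. Letting $r$ decrease to $r'$ and $\eps$ to zero proves the lower bound on $n(r')$. It implies the lower bound on the norm. \qed

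\subsection{A property of the state space matrices}

\begin{lemm}\label{algebra}
Under {\rm(A1)} and \eqref{basis}, $\bar AP^{-1}-P^{-1}A=uv^\top$ for some $u,v\in\bR^p$ such that $u\ne0$ and $(v^\top,A)$ is observable.
\end{lemm}

\begin{proof}
Call this matrix $D$. If $D=0$, then $A$ and $\bar A$ are similar and the transfer function equals $1$. This contradicts (A1), so $D\ne0$.

We have $P=APA^\top+\sigma_e^2KK^\top$, $I=\bar A\bar A^\top+KK^\top$ and $A^\top=\bar A^\top+B^\top K^\top$. Hence
\[
DPA^\top=\bar AA^\top-P^{-1}APA^\top=-dK^\top,\qquad d=K-\bar AB^\top-\sigma_e^2P^{-1}K .
\]
So every row of $[DP,\ d]$, transposed, lies in the kernel of $[A,\ K]$. By controllability this kernel is a line. Write a generator as $(Pv,v_0)$. Then $D=uv^\top$ for some $u\ne0$.

Suppose that $(v^\top,A)$ is not observable. Then $Aw=zw$ and $v^\top w=0$ for some $z\in\mathbb C$ and some nonzero $w\in\mathbb C^p$. The vector $(P^{-1}w,0)$ annihilates the kernel of $[A,\ K]$. So there is $h\ne0$ with $A^\top h=P^{-1}w$ and $K^\top h=0$. It follows that
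\[
Ph=APA^\top h=Aw=zw=zPA^\top h .
\]
Thus $z\ne0$, and $h$ is an eigenvector of $A^\top$ with $K^\top h=0$. This contradicts controllability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} Bach, F., Consistency of trace norm minimization. J. Mach. Learn. Res. 9 (2008), 1019--1048.

\bibitem{Bauer} Bauer, D., Asymptotic properties of subspace estimators. Automatica 41 (2005), 359--376.

\bibitem{BDS} Bauer, D., Deistler, M. and Scherrer, W., Consistency and asymptotic normality of some subspace algorithms for systems without observed inputs. Automatica 35 (1999), 1243--1254.

\bibitem{Bellec} Bellec, P. C., The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem{BM} Blanchard, G. and Math\'e, P., Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. Inverse Problems 28 (2012), 115011.

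\bibitem{BD} Brockwell, P. J. and Davis, R. A., Time Series: Theory and Methods, 2nd ed. Springer (1991).

\bibitem{BSW} Bunea, F., She, Y. and Wegkamp, M. H., Optimal selection of reduced rank estimators of high-dimensional matrices. Ann. Statist. 39 (2011), 1282--1309.

\bibitem{CM} Celentano, M. and Montanari, A., Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. 50 (2022), 170--196.

\bibitem{CWA} Chr\'etien, S., Wei, T. and Al-sarray, B. A. H., Joint estimation and model order selection for one dimensional ARMA models via convex optimization: a nuclear norm penalization approach. arXiv:1508.01681.

\bibitem{CFKS} Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B., Schr\"odinger Operators. Springer (1987).

\bibitem{DZ} Dembo, A. and Zeitouni, O., Large Deviations Techniques and Applications, 2nd ed. Springer (1998).

\bibitem{DM} Djehiche, B. and Mazhar, O., Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625.

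\bibitem{GRR} Garsia, A., Rodemich, E. and Rumsey, H., On some extremal positive definite functions. J. Math. Mech. 18 (1969), 805--834.

\bibitem{Lewis} Lewis, A. S., The convex analysis of unitarily invariant matrix functions. J. Convex Anal. 2 (1995), 173--183.

\bibitem{Meckes} Meckes, M. W., On the spectral norm of a random Toeplitz matrix. Electron. Commun. Probab. 12 (2007), 315--325.

\bibitem{NW} Negahban, S. and Wainwright, M. J., Estimation of (near) low-rank matrices with noise and high-dimensional scaling. Ann. Statist. 39 (2011), 1069--1097.

\bibitem{Onatski} Onatski, A., Precise asymptotics for the norm of large random rectangular Toeplitz matrices. arXiv:2509.04349.

\bibitem{SV} Sen, A. and Vir\'ag, B., The top eigenvalue of the random Toeplitz matrix and the sine kernel. Ann. Probab. 41 (2013), 4050--4079.

\bibitem{SOF} Sun, Y., Oymak, S. and Fazel, M., System identification via nuclear norm regularization. arXiv:2203.16673.

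\bibitem{TP} Tsiamis, A. and Pappas, G. J., Finite sample analysis of stochastic system identification. Proc. 58th IEEE Conference on Decision and Control (2019).

\bibitem{XW} Xiao, H. and Wu, W. B., Covariance matrix estimation for stationary time series. Ann. Statist. 40 (2012), 466--493.

\bibitem{ZJP} Zheng, F., Jedra, Y. and Prouti\`ere, A., Minimal order recovery through rank-adaptive identification. arXiv:2506.08720.

\bibitem{Zou} Zou, H., The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101 (2006), 1418--1429.

\end{thebibliography}
\end{document}
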